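# Efficiency limits for likelihood-based factor estimation in wide panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood-based estimators of factors improve on principal components by weighting each series by the inverse of its estimated variance. With $N$ series and $T$ periods, this gain is known under $N/T^2\to0$. This paper determines how much of it any estimator can keep in wider panels. We consider independent series whose errors are serially uncorrelated, but not necessarily independent over time, and satisfy moment bounds. The loadings and variances have a smooth positive density on a compact convex set. For time-averaged squared error we find the exact asymptotic minimax risk, except when $N$ is of order $T^3$. The generalized least squares variance is attainable if and only if $N/T^2\to0$. A third-moment condition of Bai and Li extends its attainability to $N/T^3\to0$. When $N/T^3\to\infty$, with or without that condition, no estimator improves on instruments affine in the loadings. If the variances are also mean independent of the loadings, principal components are then asymptotically minimax.

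**Key Words:** Factor models; Maximum likelihood; Principal components; Heteroskedasticity; Minimax lower bounds; Incidental parameters

## 1 Introduction

Factor models are often fitted to panels with many more series than periods. Five years of monthly returns on several thousand stocks is a typical case, and there $N$ is comparable to $T^2$. Idiosyncratic variances differ widely in such data, so it is natural to give less weight to the noisier series.

Bai and Li (2016), hereafter BL, develop the theory of this weighting for the quasi-maximum likelihood estimator (QMLE) of approximate factor models. Their Theorem 5 shows that, under suitable identification restrictions, the estimated factors behave like generalized least squares (GLS) with known loadings and variances. The theorem requires $\sqrt N/T\to0$. It also uses a condition, Assumption E.6, which restricts the correlation between an error and the sample variance of its series. Related efficiency results are in Breitung and Tenhofen (2011), Bai and Li (2012), Choi (2012) and Li et al. (2018). The recent comparison of factor estimators by Barigozzi et al. (2026) also relies on $\sqrt N/T\to0$.

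For white noise errors, the principal components (PC) estimator needs no restriction on $N/T$ (Connor and Korajczyk, 1986; Bai, 2003). One might therefore expect that a bias correction would deliver the GLS variance for all $N$. We show that no estimator does so, and we compute what is attainable. In the model of Section 2, $N$ times the minimax risk has the following limits.

| Shape of the panel | Without E.6 | With E.6 |
|---|---|---|
| $N/T^2\to0$ | $V_0$ | $V_0$ |
| $N/T^2\to\kappa\in(0,\infty)$ | $R(\kappa\varsigma^2)$ | $V_0$ |
| $N/T^2\to\infty$, $N/T^3\to0$ | $V_1$ | $V_0$ |
| $N/T^3\to\infty$ | $V_2$ | $V_2$ |

Here $V_0<R(\kappa\varsigma^2)<V_1\le V_2$. The constant $V_0$ is the GLS variance. The constant $V_1$ is the best variance for instruments that depend on the loadings only, and $V_2$ is the best for instruments affine in the loadings. The function $R$ solves a least squares problem with a total variation penalty, and $\varsigma$ bounds the variability of the sample variances. We also obtain the exact worst-case risk of the QMLE. Without E.6, it exceeds the risk of PC once $N/T^2$ passes an explicit constant.

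The lower bounds rest on a family of errors that are exactly white, but whose direction in $\mathbb R^T$ is slightly correlated with their length. Because the variance of each series is unknown, this correlation cannot be separated from a change in the factors.

Several ingredients have precedents. Estimating a common mean with many unknown variances goes back to Neyman and Scott (1948). Carroll and Cline (1988) and Altonji and Segal (1996) show that estimated weights bias particular estimators under asymmetry. For fixed $T$, Ahn et al. (2001) improve on least squares using the moment conditions implied by white noise, and our affine instruments exploit such conditions. The trade-off between variance and worst-case bias in $R$ follows Donoho (1994) and Armstrong and Kolesár (2021). As in Pinsker (1980), the high dimension makes it exact among all estimators. We use the van Trees argument of Gill and Levit (1995). The error family was suggested by Malmheden's description of harmonic measure through chords (see Agranovsky et al., 2010). Zhu (2019) gives lower bounds on rates in factor models, with a focus on weak factors. We know of no earlier bound showing that the efficiency gain from weighting is unattainable.

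We write $\|A\|=[\mathrm{tr}(A'A)]^{1/2}$, and $C$ denotes a constant that may change from line to line. All limits are taken as $N,T\to\infty$. Results of BL are numbered as in their October 2012 version. Proofs are in the supplement.

## 2 Factor models

For $i\le N$ and $t\le T$, let

$$z_{it}=\alpha_i+\lambda_i'f_t+e_{it},\tag{1}$$

where the number of factors $r$ is fixed and known. Put $F=(f_1,\dots,f_T)'$, and let $z_i$ and $e_i$ be the $T\times1$ vectors of series $i$. The variance of $e_{it}$ is $v_i$. We drop the index $i$ for a generic series.

### 2.1 Assumptions

**Assumption A [Factors]:** The $\alpha_i$ and $F$ are unknown constants, with $\sum_tf_t=0$ and $F'F=TI_r$.

**Assumption B [Loadings and variances]:** The triples $(\lambda_i,v_i,e_i)$ are i.i.d. over $i$. The pair $(\lambda,v)$ has a fixed density $\pi$, supported on a compact convex set $K\subset\mathbb R^r\times(0,\infty)$ with interior $K^\circ$. On $K$, $\pi$ is the restriction of a smooth, strictly positive function.

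**Assumption C [Errors]:** Conditionally on $(\lambda,v)$, for a given $\varsigma\ge\sqrt2$:

C.1 $E(e)=0$ and $E(ee')=vI_T$.

C.2 $E(\|e\|^2-Tv)^2\le\varsigma^2Tv^2$.

C.3 $E(\|e\|^2-Tv)^{12}\le C_0T^6$, and $E(x'e)^{12}\le C_0$ for all unit vectors $x$.

The constant $C_0$ is any number that is large enough in terms of $r$, $K$ and $\varsigma$. Gaussian errors satisfy C.2 with $\varsigma^2=2$.

**Assumption D [Identification]:** $\Sigma_\lambda=E(\lambda\lambda')$ is diagonal with strictly decreasing entries, and every coordinate of $E\lambda$ is positive.

Assumption D fixes the rotation and the signs. The lower bounds do not use it.

Given the $(\lambda_i,v_i)$, these errors satisfy the conditions C.1–C.5, C.4′ and E.1–E.5 of BL. This follows from independence over $i$, Assumption C and the Cauchy–Schwarz inequality. To express their remaining moment condition, let

$$\mu_t=E\big[v^{-2}\lambda\,(\|e\|^2-Tv)\,e_t\big],$$

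where $e_t$ is the $t$th entry of $e$. Averaged over the $(\lambda_i,v_i)$, the left side of E.6 equals $(N/T)\|\mu_t\|^2+O(1)$. In our setting E.6 therefore reads as follows.

**Assumption E [Third moments]:** $\max_t\|\mu_t\|^2\le C_0T/N$.

This is a substantive restriction in wide panels. If the $e_{it}/\sqrt{v_i}$ are i.i.d. with a fixed skewed law and $E(\lambda/\sqrt v)\neq0$, it fails whenever $N/T\to\infty$. We give results both with and without it.

### 2.2 Loss function and estimators

Fix $w\in\mathbb R^r$, $w\ne0$. For a $T\times r$ estimator $\hat F$, the loss is

$$L=\min_{\beta\in\mathbb R^r}\frac1T\|Fw-\hat F\beta\|^2.$$

When $w$ is the $j$th coordinate vector, $1-L$ is the $R^2$ of factor $j$ on the estimated factors. Its average over $j$ is the trace ratio reported by BL. Define

$$\mathcal R=\inf_{\hat F}\ \sup\ N\,E(L).$$

The supremum is over all $\alpha_i$, $F$ and error laws allowed by Assumptions A–D, with $\pi$, $\varsigma$ and $C_0$ fixed. The infimum is over all estimators, which may use $\pi$ and $\varsigma$. Let $\mathcal R^E\le\mathcal R$ be the same quantity with Assumption E added.

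Let $\iota=T^{-1/2}(1,\dots,1)'$, $y_i=T^{-1/2}(I_T-\iota\iota')z_i$ and $Y=(y_1,\dots,y_N)$. The sample covariance matrix is $M_{zz}=Y'Y$. The QMLE maximizes

$$-\ln|\Sigma_{zz}|-\mathrm{tr}(M_{zz}\Sigma_{zz}^{-1}),\qquad\Sigma_{zz}=\Lambda\Lambda'+\Phi,$$

over $N\times r$ matrices $\Lambda$ and diagonal matrices $\Phi$. The entries $\phi_i^2$ of $\Phi$ lie in a fixed compact subinterval of $(0,\infty)$ whose interior contains the range of $v$. We write $[v]$ for the point of this interval nearest to $v$. As in BL, the factors are then estimated by GLS, so $\hat F$ spans the columns of $Y\hat\Phi^{-1}\hat\Lambda$.

Call $h:\mathbb R^r\times[0,\infty)\to\mathbb R^r$ an *instrument* if it is locally Lipschitz, is smooth near $K$, satisfies $E[h(\lambda,v)\lambda']=I_r$, and obeys

$$\|h\|+\|\partial_vh\|\le C(1+\|\lambda\|),\qquad\|\partial_\lambda h\|\le C$$

almost everywhere. For a $T\times r$ matrix $W$ with orthonormal columns, put

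$$G(W)=\frac1N\sum_{i=1}^Ny_i\,h\big(W'y_i,\ \|y_i\|^2-\|W'y_i\|^2\big)'.$$

Let $\tilde\Theta$ contain the $r$ leading unit eigenvectors of $YY'$, with signs chosen so that $\tilde\Theta'\sum_iy_i\ge0$. The *instrument estimator* is $\hat F=G(\tilde\Theta)$. Up to a change of basis, it is a cross-section instrumental variables regression with PC estimates substituted into $h$. The choice $h=\Sigma_\lambda^{-1}\lambda$ returns PC.

## 3 Asymptotic minimax risk

### 3.1 Efficiency constants

For a scalar function $g(\lambda,v)$, define

$$S(g)=E(vg^2),\qquad D(g)=E\big(v^{3/2}|\partial_vg|\big).$$

Let $\mathcal G$ be the set of functions $g$ that are smooth near $K$ and satisfy $E(g\lambda)=w$. For $\gamma\ge0$, set

$$R(\gamma)=\inf_{g\in\mathcal G}\big\{S(g)+\gamma D(g)^2\big\}.\tag{2}$$

With $\bar\lambda=(1,\lambda')'$, let

$$Q_0=E\Big[\frac{\lambda\lambda'}v\Big],\qquad Q_1=E\Big[\frac{\lambda\lambda'}{E(v|\lambda)}\Big],\qquad Q_2=E(\lambda\bar\lambda')\,[E(v\bar\lambda\bar\lambda')]^{-1}E(\bar\lambda\lambda'),$$

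and let $V_j=w'Q_j^{-1}w$. By least squares, $V_0$, $V_1$ and $V_2$ are the minima of $S(g)$ subject to $E(g\lambda)=w$ over, respectively, all square integrable $g$, functions of $\lambda$, and affine functions of $\lambda$.

The first minimum is attained only at $g_0=w'Q_0^{-1}\lambda/v$. Hence

$$R(0)=V_0<V_1\le V_2\le V_{pc}:=w'\Sigma_\lambda^{-1}E(v\lambda\lambda')\Sigma_\lambda^{-1}w.$$

If $E(v|\lambda)$ is constant, then $V_1=V_2=V_{pc}$. Put $D_0=D(g_0)=E(|w'Q_0^{-1}\lambda|/\sqrt v)$. Lemma C.2 shows that, for $0<\gamma<\infty$,

$$V_0<R(\gamma)<\min\{V_1,\ V_0+\gamma D_0^2\}.\tag{3}$$

### 3.2 Limits of the minimax risk

**Theorem 1 (Minimax risk)** *Under Assumptions A–D:*

*(a) if $N/T^2\to\kappa\in[0,\infty)$, then $\mathcal R\to R(\kappa\varsigma^2)$;*

*(b) if $N/T^2\to\infty$ and $N/T^3\to0$, then $\mathcal R\to V_1$;*

*(c) if $N/T^3\to\infty$, then $\mathcal R\to V_2$.*

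*In each case, instrument estimators come arbitrarily close to the limit.*

The two thresholds correspond to two sources of bias. An instrument that depends on the estimated variance has squared bias of order $T^{-2}$. One that is nonlinear in the estimated loading has squared bias of order $T^{-3}$. These compete with a variance of order $N^{-1}$, and Theorem 1 says that neither can be corrected.

**Corollary 1 (Attainability of the GLS variance)** *Under Assumptions A–D, $\mathcal R\to V_0$ if and only if $\sqrt N/T\to0$. If $E(v|\lambda)$ is constant, PC is asymptotically minimax whenever $\sqrt N/T\to\infty$.*

We next impose the third-moment condition.

**Theorem 2 (Minimax risk under Assumption E)** *Under Assumptions A–E:*

*(a) if $N/T^3\to0$, then $\mathcal R^E\to V_0$, and the QMLE attains this limit;*

*(b) if $N/T^3\to\infty$, then $\mathcal R^E\to V_2$.*

For the errors and the loss considered here, the efficiency of the QMLE thus extends from $N=o(T^2)$ to $N=o(T^3)$. No estimator can raise the exponent above 3.

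**Remark 1.** The lower bounds are local. Their proofs use only factors with $\|F-F^0\|=O(\sqrt{T/N})$, where $F^0$ is any given matrix satisfying Assumption A. When $N/T\to\infty$, they therefore also hold for uniformly bounded factors, as assumed in BL.

**Remark 2.** The least favorable errors are uncorrelated over time, but they are not independent over time. We claim no lower bound beyond $V_0$ for serially independent errors, where sample splitting is available.

## 4 Worst-case risk of the QMLE

**Theorem 3 (QMLE and principal components)** *Under Assumptions A–D, with no restriction on the relative size of $N$ and $T$, the QMLE satisfies*

$$\sup E(L)=(1+o(1))\Big(\frac{V_0}N+\frac{\varsigma^2D_0^2}{T^2}\Big).$$

*For every $F$, this value is attained by errors that are independent over $t$ given $(\lambda,v)$. The PC estimator satisfies $N\,E(L)\to V_{pc}$ uniformly.*

The order $N^{-1}+T^{-2}$ agrees with Proposition D.1 of BL. Theorem 3 gives the constants in the absence of E.6. When $N/T^2\to\kappa$, the QMLE has a larger limiting worst-case risk than PC exactly when $\kappa\varsigma^2D_0^2>V_{pc}-V_0$. By (3), neither estimator is minimax for $0<\kappa<\infty$.

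As an example, let $r=w=1$ and $\varsigma^2=2$, and let $\lambda\sim U[1/2,3/2]$ and $v\sim U[1,9]$ be independent. Then $V_0\approx3.36$, $V_{pc}\approx4.62$ and $D_0\approx1.68$. The ranking reverses at $\kappa\approx0.22$. For $T=60$, this asymptotic threshold corresponds to about 800 series.

## 5 Conclusion

In the white noise model studied here, the full gain from variance weighting is available exactly when $N=o(T^2)$. A third-moment condition moves the threshold to $T^3$. Beyond that order, instruments affine in the loadings are optimal. We have not determined the minimax constant when $N$ is of exact order $T^3$. The optimal instruments depend on $\pi$ and $\varsigma$, and we have not studied how to choose them from the data.

# Supplement: Proofs

## Appendix A: Risk of the estimators

Order symbols in this appendix are uniform over the models allowed by Assumptions A–D. Put $\Theta=F/\sqrt T$, $\varepsilon=e/\sqrt T$ and $M=I_T-\iota\iota'-\Theta\Theta'$, so that $y=\Theta(\lambda+\Theta'\varepsilon)+M\varepsilon$. For an instrument $h$, let

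$$\hat h=h(\lambda+\Theta'\varepsilon,\|M\varepsilon\|^2),\qquad B=E(M\varepsilon\hat h'),\qquad B_1=E\big[M\varepsilon\,(\|\varepsilon\|^2-v)\,\partial_vh(\lambda,v)'\big].$$

**Lemma A.1** *Under Assumptions A–C:*

*(a) $B=B_1+O(T^{-3/2})$;*

*(b) $\|B_1x\|\le\varsigma D(x'h)/T$ for all $x\in\mathbb R^r$;*

*(c) $B=0$ if $h$ is an affine function of $\lambda$ alone.*

**Proof of Lemma A.1:** By C.1 and the Cauchy–Schwarz inequality, every square integrable scalar $\xi$ satisfies

$$\|E(\varepsilon\xi\,|\,\lambda,v)\|\le(v/T)^{1/2}E(\xi^2\,|\,\lambda,v)^{1/2}.\tag{A.1}$$

Consider (a). By C.3, $\Theta'\varepsilon$ and $\|\varepsilon\|^2-v$ are $O(T^{-1/2})$ in $L^4$, and $\|\varepsilon\|^2-\|M\varepsilon\|^2$ is $O(T^{-1})$ in $L^4$. The first-order Taylor remainder of $h$ at a point of $K$ is at most $C$ times the squared increment. This follows from smoothness for small increments, and from the linear growth of $h$ for large ones. Thus

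$$\hat h=h+(\partial_\lambda h)\Theta'\varepsilon+(\partial_vh)(\|\varepsilon\|^2-v)+O_{L^2}(T^{-1}).$$

By C.1 and $M\Theta=0$, the first two terms contribute nothing to $B$. Applying (A.1) to the remainder proves (a).

For (b), apply (A.1) to $\xi=\|\varepsilon\|^2-v$ and use C.2. For (c), only the first two terms of the expansion are present. □

**Lemma A.2** *Under Assumptions A–D, the instrument estimator satisfies*

$$E(L)=S(w'h)/N+\|Bw\|^2+o(N^{-1}+\|B\|^2).$$

*The QMLE satisfies the same expansion with $h=Q_0^{-1}\lambda/[v]$.*

**Proof of Lemma A.2:** Let $X_0=MG(\Theta)=N^{-1}\sum_iM\varepsilon_i\hat h_i'$, which has mean $B$. By C.3, $E[(w'\hat h)^2\|M\varepsilon\|^2]\to S(w'h)$. Independence over $i$ gives

$$E\|X_0w\|^2=\frac{S(w'h)+o(1)}N+\|Bw\|^2,\qquad E\|X_0\|^4\le C(N^{-1}+\|B\|^2)^2.\tag{A.2}$$

Let $\Delta=N^{-1}\|YY'-E(YY')\|$, so that $E\Delta^2\le C/N$. Fix a small $\omega>0$. Let $\mathcal E$ be the event on which the following hold:

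- The quantities $\Delta$, $\|G(\Theta)-\Theta\|$, $\|N^{-1}\sum y_i-\Theta E\lambda\|$ and $\|N^{-1}\sum\lambda_i\lambda_i'-\Sigma_\lambda\|$ are at most $\omega$.
- The largest eigenvalue of $N^{-1}\sum\varepsilon_i\varepsilon_i'$ is at most $\omega^2$.
- $N^{-1}\sum(1+\|y_i\|)^6\le E(1+\|y\|)^6+1$.

Each condition concerns an average of i.i.d. terms whose norms have bounded fourth moments. Also $EG(\Theta)=\Theta+o(1)$ and $E(\varepsilon\varepsilon')=(Ev/T)I_T$. Markov's inequality therefore gives $P(\mathcal E^c)=O(N^{-2})$ for fixed $\omega$. We now work on $\mathcal E$, with constants $C$ that do not depend on $\omega$.

Replacing $\Theta$ by $W$ changes the $i$th value of $h$ in $G$ by at most $C(1+\|y_i\|)^3\|W-\Theta\|$. For any vectors $x_i$ and $d_i$,

$$\Big\|\frac1N\sum x_id_i'\Big\|^2\le\lambda_{\max}\Big(\frac1N\sum x_ix_i'\Big)\cdot\frac1N\sum\|d_i\|^2.\tag{A.3}$$

Taking $x_i=y_i$ and then $x_i=M\varepsilon_i$, we get

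$$\|G(W)-G(\Theta)\|\le C\|W-\Theta\|,\qquad\|MG(W)-X_0\|\le C\omega\|W-\Theta\|.\tag{A.4}$$

We claim that each estimator spans the columns of $\Theta+X$, where $X=MX$ and

$$\|X\|\le C\omega,\qquad\|X-X_0\|\le C\omega(\|X_0\|+\Delta)+C/N.\tag{A.5}$$

*The instrument estimator.* We have $E(yy')=\Theta\Sigma_\lambda\Theta'+(Ev/T)(I_T-\iota\iota')$. Its leading eigenvectors are the columns of $\Theta$, with eigenvalue gaps bounded away from zero. An eigenspace moves by at most a constant times the size of the perturbation divided by the gap (Davis and Kahan, 1970). Together with the sign convention and Assumption D, this gives $\|\tilde\Theta-\Theta\|\le C\Delta$. Now (A.4) implies (A.5) for $X=MG(\tilde\Theta)[\Theta'G(\tilde\Theta)]^{-1}$.

*The QMLE.* Let $A=N^{-1}Y\hat\Phi^{-1}Y'$. By (A.3), $A$ is within $C\omega$, in operator norm, of $\Theta(N^{-1}\sum\lambda_i\lambda_i'/\hat\phi_i^2)\Theta'$. Its $r$ leading eigenvalues, collected in the diagonal matrix $\Gamma$, are thus bounded away from zero, and the others are at most $C\omega$. Its leading eigenvectors $W$ satisfy $\|MW\|\le C\omega$.

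For fixed $\Phi$, let $\Gamma_*$ and $W_*$ hold the $r$ leading eigenvalues and eigenvectors of $\Phi^{-1/2}M_{zz}\Phi^{-1/2}$. If these eigenvalues exceed one and are separated from the rest, the maximizing loading matrix is $\Phi^{1/2}W_*(\Gamma_*-I_r)^{1/2}$ up to rotation (Lawley and Maxwell, 1971). Here $\Gamma_*=N\Gamma$, so up to rotation

$$\hat\Lambda=Y'W\{I_r-(N\Gamma)^{-1}\}^{1/2}.$$

Hence $\hat F$, $AW$ and $W$ have the same column space.

The first order condition for $\Lambda$ is $\hat\Lambda'\hat\Sigma_{zz}^{-1}(M_{zz}-\hat\Sigma_{zz})=0$. Since $\Sigma_{zz}^{-1}=\Phi^{-1}-\Phi^{-1}\Lambda\Lambda'\Sigma_{zz}^{-1}$, it reduces the derivative of the objective in $\phi_i^2$ to $\hat\phi_i^{-4}(M_{zz}-\hat\Sigma_{zz})_{ii}$. Whether or not the constraint on $\phi_i^2$ binds, it follows that

$$\hat\phi_i^2=\big[\|y_i\|^2-\|\hat\lambda_i\|^2\big]=\big[\|y_i\|^2-\|W'y_i\|^2\big]+O(\|y_i\|^2/N).$$

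This relation is unchanged when $W$ is rotated. We may therefore take $W=(\Theta+X)(I_r+X'X)^{-1/2}$ with $X=MX$, so that $\|W-\Theta\|\le C\|X\|\le C\omega$. Then

$$AWQ_0^{-1}=G(W)+O(N^{-1}),\qquad X=MAWQ_0^{-1}(\Theta'AWQ_0^{-1})^{-1}.$$

By (A.4), $\|X-X_0\|\le C\omega(\|X_0\|+\|X\|)+C/N$. For small $\omega$ this gives (A.5).

*Conclusion.* For both estimators, $L=w'X'X(I_r+X'X)^{-1}w$. By (A.5), for large $N$,

$$\big|L-\|X_0w\|^2\big|\le C\omega(\|X_0\|^2+\Delta^2+N^{-1})\quad\text{on }\mathcal E.$$

Since $L\le\|w\|^2$, (A.2) shows that $\mathcal E^c$ contributes $o(N^{-1}+\|B\|^2)$ to both $E(L)$ and $E\|X_0w\|^2$. Letting $\omega\to0$ completes the proof. □

**Proof of the upper bounds in Theorems 1 and 2:** Take $g\in\mathcal G$. Unless it is affine in $\lambda$, cut it off smoothly outside a neighborhood of $K$. Then

$$h=\Sigma_\lambda^{-1}\lambda+w\,(g-w'\Sigma_\lambda^{-1}\lambda)/\|w\|^2$$

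is an instrument with $w'h=g$. We apply Lemmas A.1 and A.2 to it.

In Theorem 1(a), $N\,E(L)\le S(g)+\kappa\varsigma^2D(g)^2+o(1)$, and we take the infimum over $g$.

In Theorem 1(b), let $g$ depend only on $\lambda$ on $K$. Then $B_1=0$ and $N\|B\|^2=O(N/T^3)\to0$. Smooth functions of $\lambda$ approximate the minimizer that defines $V_1$, and adding a small linear function restores $E(g\lambda)=w$.

In Theorems 1(c) and 2(b), take the optimal affine $g$, for which $B=0$.

In Theorem 2(a), the QMLE has $B_1=-T^{-3/2}M(\mu_1,\dots,\mu_T)'Q_0^{-1}$. Assumption E gives $\|B_1\|^2\le C/(NT)$. Thus $N\|B\|^2\to0$ and $N\,E(L)\to V_0$. □

**Proof of Theorem 3:** The claim for PC and the upper bound for the QMLE follow from Lemmas A.1 and A.2.

For the lower bound, let $\xi_1,\dots,\xi_T$ be i.i.d. and independent of $(\lambda,v)$, with mean zero, supported on the two roots of $x^2=1+\varsigma x$. They have variance one. A uniformly random $\sigma\in\{-1,1\}^T$ has $E\|M\sigma\|^2=T-r-1$, so we can fix one with $\|M\sigma\|^2\ge T-r-1$. Set

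$$e_t=\sqrt v\;\mathrm{sgn}(w'Q_0^{-1}\lambda)\,\sigma_t\xi_t.$$

Then C.1 holds. Since $\|e\|^2-Tv=\varsigma v\sum_t\xi_t$, C.2 holds with equality, and C.3 follows from Hoeffding's inequality. Direct calculation gives $B_1w=-\varsigma D_0T^{-3/2}M\sigma$. The two lemmas yield the stated risk. □

## Appendix B: The least favorable errors

Fix a unit vector $m\in\mathbb R^r$ and a number $\rho>0$. Let $a$ be a scalar function and $k$ a symmetric $r\times r$ matrix function of $(\lambda,v)$, both smooth with compact support in $K^\circ$. Define

$$\psi=m'\lambda-\frac{\partial_v(v^{3/2}\pi a)}\pi+\frac{v^{3/2}}{2\pi}\sum_{j,j'}\partial_{\lambda_j}\partial_{\lambda_{j'}}(\pi k_{jj'}).\tag{B.1}$$

We consider three cases.

(i) $a=0$ and $k=0$, with $N,T\to\infty$ arbitrarily.

(ii) $k=0$, $N/T^2\to\kappa\in(0,\infty]$ and $\rho^2\|a\|_\infty^2<\kappa\varsigma^2$.

(iii) $N/T^3\to\infty$ and $E[\lambda v^{-1/2}(a+\mathrm{tr}\,k)]=0$.

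**Proposition B.1** *In each case,*

$$\liminf\mathcal R\ \ge\ \frac{(m'w)^2}{E(\psi^2/v)+\rho^{-2}}.$$

*In cases (i) and (iii), the same bound holds for $\mathcal R^E$.*

We first construct the models and establish two lemmas.

*The factors.* Set $\alpha_i=0$. Take any $F^0$ satisfying Assumption A, and put $\Theta_0=F^0/\sqrt T$ and $\theta_0=\Theta_0m$. Let $\Pi$ project onto the orthogonal complement of $\iota$ and the columns of $\Theta_0$. Its rank is $d=T-r-1$. For $\delta=\Pi\delta$ with $\|\delta\|\le\rho/\sqrt N$, let

$$\theta_\delta=(1-\|\delta\|^2)^{1/2}\theta_0+\delta,\qquad\Theta_\delta=\Theta_0+(\theta_\delta-\theta_0)m'.$$

Then $F=\sqrt T\,\Theta_\delta$ satisfies Assumption A.

*The errors.* In case (i), let $\chi=0$. Otherwise choose $\chi\in C_c^\infty(K^\circ)$ with $0\le\chi\le1$ and $\chi=1$ near the supports of $a$ and $k$. Given $(\lambda,v)$, a series is of *type 0* with probability $1-\chi$, and then $e\sim N(0,vI_T)$. Otherwise it is of *type 1*, defined as follows.

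Put $n=T-r$. Under a reference law with expectation $E_0$, let $U$ be uniform on the unit sphere of the $n$-dimensional orthogonal complement of $\Theta_\delta$. Independently, let $\eta\in\mathbb R^r$ have i.i.d. coordinates taking the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. The even polynomial

$$P(\eta)=\sum_jk_{jj}(\eta_j^2-1)+\sum_{j<j'}k_{jj'}\eta_j\eta_{j'}$$

satisfies

$$E_0P=0,\qquad E_0(P\eta)=0,\qquad E_0(P\eta\eta')=k.\tag{B.2}$$

Let $\tau(x)=\tau_0\tanh(x/\tau_0)$, where $\tau_0>0$ is a small constant depending on $K$, $a$, $k$ and $\chi$. Let $n_0=1$ in case (ii) and $n_0=n$ in case (iii), and set

$$u=n_0^{-1}\tau(n_0T\delta'U).$$

This is an odd function of $U$ with $|u|\le\min\{\tau_0/n_0,\ T|\delta'U|\}$. For a type 1 series, give $(U,\eta)$ the density

$$1-\tanh(au/2)+nuP(\eta)\tag{B.3}$$

relative to the reference law, and put

$$e=\sqrt v\,\big\{\Theta_\delta\eta+\sqrt n\,\exp(au/2)\,U\big\}.\tag{B.4}$$

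For small $\tau_0$, we have $|au|\le1/2$ and (B.3) lies in $[1/2,3/2]$. It integrates to one because $u$ is odd.

**Lemma B.1** *For all large $N,T$, and uniformly in $\delta$, these errors satisfy Assumption C. In cases (i) and (iii), they also satisfy Assumption E.*

**Proof of Lemma B.1:** Gaussian errors satisfy Assumption C and have zero third moments. The conditions in Assumption C are preserved under mixing, so it suffices to study type 1. We condition on $(\lambda,v)$.

Consider C.1. By oddness of $u$, the marginal law of $\eta$ is its reference law. By evenness of $P$, $E(\eta|U)=0$. By (B.2), $U$ has marginal density $1-\tanh(au/2)$. The identities

$$\exp(x)(1-\tanh x)=1/\cosh x,\qquad\exp(2x)(1-\tanh x)=1+\tanh x$$

and the symmetry $U\mapsto-U$ give

$$E[\exp(au/2)U]=0,\qquad E[\exp(au)UU']=E_0(UU')=(I_T-\Theta_\delta\Theta_\delta')/n.$$

Thus $E(e)=0$ and $E(ee')=vI_T$ exactly.

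Consider C.2. We have

$$\|e\|^2-Tv=v\big\{\|\eta\|^2-r+n(\exp(au)-1)\big\}.$$

Let $s_n^2=\rho^2\|a\|_\infty^2T^2/(Nn)$, so that $\limsup ns_n^2<\varsigma^2$. The even moments of a coordinate of $\sqrt n\,U$ are at most the standard normal ones, so $E_0(au)^{2p}\le(2p-1)!!\,s_n^{2p}$. Therefore

$$E(\exp(au)-1)^2=4E_0\sinh^2(au/2)\le s_n^2+3s_n^4.$$

Since $\big|\|\eta\|^2-r\big|\le r$, C.2 holds for large $T$.

The same moment bounds, with $|au|\le1/2$ and the upper bound on (B.3), give C.3. The constant depends only on $r$, $K$ and $\varsigma$.

Consider Assumption E in case (iii). The same symmetries and (B.2) give

$$E(\|e\|^2e)=(nv)^{3/2}E_0\big[\{2\sinh(au/2)+(\mathrm{tr}\,k)\,u\cosh(au/2)\}U\big].$$

The expression in braces is $(a+\mathrm{tr}\,k)u+O(|u|^3)$, and it vanishes where $\chi\ne1$. The leading term contributes zero to $\mu_t$, by the constraint in (iii). For the remainder, use $\|E_0(\xi U)\|\le(E_0\xi^2/n)^{1/2}$ and $|u|^3\le Cn^{-2}T|\delta'U|$. This yields $\|\mu_t\|\le CT^{-1/2}\|\delta\|=O((NT)^{-1/2})$, which implies Assumption E. □

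Now reveal the type of every series, and reveal $(\lambda_i,v_i)$ for the series of type 0. This extra information can only reduce the risk. Let $\mathcal I(\delta)$ be the expected squared norm of the score in $\delta$ for one such observation.

**Lemma B.2** *Uniformly in $\delta$, $\mathcal I(\delta)\le T^2\{E(\psi^2/v)+o(1)\}$.*

**Proof of Lemma B.2:** For type 0, $z/\sqrt T\sim N(\Theta_\delta\lambda,vI_T/T)$. This type contributes

$$T(d+o(1))\,E[(1-\chi)(m'\lambda)^2/v]$$

to $\mathcal I(\delta)$, and $\psi=m'\lambda$ wherever $\chi\ne1$. It remains to bound the contribution of type 1 by $T^2\{E(\chi\psi^2/v)+o(1)\}$.

*Step 1: the density.* Write $z/\sqrt T=\Theta_\delta l+x$ with $\Theta_\delta'x=0$, and let $s=T\|x\|^2/n$. By (B.4), $U=x/\|x\|$ and $(l,s)=\Psi_{\eta/\sqrt T,u}(\lambda,v)$, where

$$\Psi_{b,u}(\lambda,v)=\big(\lambda+\sqrt v\,b,\ v\exp\{a(\lambda,v)u\}\big).$$

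For small $b$ and $u$, this map is $C^1$-close to the identity on a convex neighborhood of $K$, so it is a diffeomorphism onto its image. For $\varphi\in C_c^\infty(K^\circ)$, let $\Psi_{b,u}[\varphi]$ be the density of the image of the measure $\varphi\,d\lambda\,dv$. By the change of variables formula, it is jointly smooth in $(l,s,b,u)$, and

$$\Psi_{b,0}[\varphi](l,s)=\varphi(l-\sqrt s\,b,s),\qquad\partial_u\Psi_{0,u}[\varphi]\big|_{u=0}=-\partial_v(va\varphi).\tag{B.5}$$

With respect to $dl\,ds$ and the uniform law of $U$, type 1 has the sub-probability density

$$q(l,s,u)=E_0\Psi_{\eta/\sqrt T,u}\big[\chi\pi\{1-\tanh(au/2)\}\big]+u\,nE_0\Psi_{\eta/\sqrt T,u}\big[\pi P(\eta)\big],$$

where $E_0$ averages over $\eta$ only.

Expand the last expectation in $b=\eta/\sqrt T$. By (B.2), the terms of orders zero and one vanish. That expectation and its derivatives in $(l,s,u)$ are thus $O(T^{-1})$. Hence $q$ has derivatives up to second order bounded uniformly in $T$.

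As $T\to\infty$ and $u\to0$, (B.2) and (B.5) give the following limits, uniformly in $(l,s)$, which we relabel as $(\lambda,v)$:

$$q\to\chi\pi,\qquad\partial_uq\to-\frac{a\pi}2-\partial_v(va\pi)+\frac v2\sum_{j,j'}\partial_{\lambda_j}\partial_{\lambda_{j'}}(\pi k_{jj'})=\frac{\pi(\psi-m'\lambda)}{\sqrt v}.\tag{B.6}$$

We need two further bounds for $|u|\le\tau_0/n_0$. First, for small $\tau_0$ and large $T$, $\partial_uq$ vanishes outside a small neighborhood of the supports of $a$ and $k$. On that neighborhood $q$ is bounded away from zero, because $\chi=1$ nearby and (B.3) is at least $1/2$. Second, a nonnegative function with bounded Hessian has squared gradient at most a constant times its value. Thus

$$|\partial_uq|\le Cq,\qquad\|\nabla_{l,s}q\|^2\le Cq.\tag{B.7}$$

*Step 2: the score.* By polar coordinates, the Lebesgue density of $z/\sqrt T$ is

$$p_\delta=c_T\|x\|^{2-n}q(l,s,u),$$

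where $c_T$ does not depend on $\delta$. It is smooth in $(z,\delta)$. On its support, $l$ is bounded, and $\|x\|$ is bounded above and away from zero.

Hold $z$ fixed, and let a dot denote the derivative along a unit direction $\dot\delta=\Pi\dot\delta$. The vector $\dot\theta_\delta=\dot\delta+O(\|\delta\|)$ is orthogonal to the columns of $\Theta_\delta$. Consequently,

$$\dot l=m\,\dot\theta_\delta'x,\qquad(\|x\|^2)^{\textstyle\cdot}=-2(m'l)\,\dot\theta_\delta'x,\qquad\|\dot U\|\le C,$$

$$\dot u=T\tau'(n_0T\delta'U)\{\dot\delta'U+O(\|\delta\|)\}.$$

Substituting, and using the first bound in (B.7), we obtain

$$\frac1T\nabla_\delta\ln p_\delta=\Big\{\frac{m'l}{\sqrt s}+\tau'(n_0T\delta'U)\frac{\partial_uq}q\Big\}\Pi U+O\Big(\|\delta\|+\frac1T+\frac{\|\nabla_{l,s}q\|}{Tq}\Big).$$

By the second bound in (B.7), the remainder tends to zero in $L^2(p_\delta)$.

In cases (ii) and (iii), $E_0(n_0T\delta'U)^2\le n_0^2T^2\rho^2/(Nn)\to0$. So $u\to0$ and $\tau'(n_0T\delta'U)\to1$ in probability under the uniform law, uniformly in $\delta$. The term in braces is bounded, and $\|\Pi U\|\le1$. By (B.6) and bounded convergence, the squared $L^2(p_\delta)$ norm of the main term is at most $E(\chi\psi^2/v)+o(1)$. □

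**Proof of Proposition B.1:** Fix $c\in(0,1)$. Take a smooth function $\chi_0$ with values in $[0,1]$ that equals one on $[0,(1+c)/2]$ and zero on $[1,\infty)$. On the range of $\Pi$, give $\xi=\sqrt N\delta/\rho$ the density proportional to

$$\chi_0(\|\xi\|)^2\exp\{-d\|\xi\|^2/(2c^2)\}.$$

Under the Gaussian factor alone, $E\|\xi\|^2=c^2$ and $\|\xi\|\to c$ in probability. The score in $\xi$ is $-d\xi/c^2+2\nabla\chi_0/\chi_0$, so its second moment is at most $(1+o(1))(d/c+C)^2$. The Fisher information of the prior for $\delta$ therefore has trace

$$\mathcal I_0\le(1+o(1))Nd^2/(c\rho)^2.$$

For any estimator, let $\hat M$ project onto the orthogonal complement of the columns of $\hat F$. Put $H(\delta)=\Pi\hat M\Theta_\delta w$, so that $\|H\|^2\le L$. With the data held fixed,

$$\mathrm{div}_\delta H=(m'w)\Big\{\mathrm{tr}(\Pi\hat M\Pi)-\frac{\delta'\hat M\theta_0}{(1-\|\delta\|^2)^{1/2}}\Big\}.$$

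The term in braces is at least $d-r-1$ for large $N$.

Let $\mathcal S$ be the gradient in $\delta$ of the log joint density of $\delta$ and the data. The prior vanishes on the boundary of its support, so integration by parts gives $E(H'\mathcal S)=-E(\mathrm{div}_\delta H)$. Given $\delta$, the scores of the $N$ series are independent and centered, so $E\|\mathcal S\|^2=\mathcal I_0+N\,E\mathcal I(\delta)$. By the Cauchy–Schwarz inequality, the Bayes risk is at least

$$\frac{(m'w)^2(d-r-1)^2}{\mathcal I_0+N\sup_\delta\mathcal I(\delta)}.$$

By Lemma B.1, all the models used belong to the required class. Apply Lemma B.2, multiply by $N$, and let $c\uparrow1$. □

## Appendix C: Proof of the lower bounds

Let $g\in L^2(\pi)$, with derivatives understood as distributions on $K^\circ$. Integration by parts in (B.1) gives

$$E(g\psi)=m'E(g\lambda)+\big\langle\partial_vg,\ v^{3/2}\pi a\big\rangle+\tfrac12\big\langle\nabla_\lambda^2g,\ v^{3/2}\pi k\big\rangle.\tag{C.1}$$

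In the next lemma $m$ ranges over all nonzero vectors. The ratios are unchanged when $(m,a,k)$ is rescaled, so we may normalize $\|m\|=1$ when applying it.

**Lemma C.1** *Under Assumption B:*

*(a) for $0<\gamma<\infty$, the supremum of $(m'w)^2/\{E(\psi^2/v)+\|a\|_\infty^2/\gamma\}$ over $(m,a)$, with $k=0$, is at least $R(\gamma)$;*

*(b) the supremum of $(m'w)^2/E(\psi^2/v)$ over $(m,a)$, with $k=0$, is at least $V_1$;*

*(c) the supremum of $(m'w)^2/E(\psi^2/v)$ over $(m,a,k)$ with $E[\lambda v^{-1/2}(a+\mathrm{tr}\,k)]=0$ is at least $V_2$.*

**Proof of Lemma C.1:** Taking $g=w'\Sigma_\lambda^{-1}\lambda$ in (C.1) gives $m'w=E(g\psi)$. Hence $\psi\mapsto m'w$ is a well defined bounded linear functional, and each supremum is finite. In each part, denote it by $R_*$.

Consider (a). Equip $L^2(\pi)\times C_0(K^\circ)$ with the squared norm $E(\psi^2/v)+\|a\|_\infty^2/\gamma$. On the subspace of pairs $(\psi,a)$ given by (B.1) with $k=0$, the functional $m'w$ has squared norm $R_*$. By the Hahn–Banach and Riesz theorems, there are $g\in L^2(\pi)$ and a finite signed measure $\nu$ on $K^\circ$ such that

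$$m'w=E(g\psi)-\int a\,d\nu\quad\text{for all }(m,a),\qquad S(g)+\gamma|\nu|(K^\circ)^2=R_*.$$

By (C.1), $E(g\lambda)=w$ and $v^{3/2}\pi\,\partial_vg=\nu$.

We now smooth $g$. Fix $x_0\in K^\circ$ and a small $\omega>0$. By convexity, $x\mapsto g(x_0+(1-\omega)(x-x_0))$ is defined on a neighborhood of $K$ of width proportional to $\omega$. Convolve it with a nonnegative mollifier of smaller radius to obtain $g_\omega$, which is smooth near $K$.

As $\omega\to0$, $g_\omega\to g$ in $L^2(\pi)$. The two operations move the mass of the measure $\partial_vg$ by $O(\omega)$ and multiply it by $1+O(\omega)$. Since $v^{3/2}\pi$ is uniformly continuous and bounded away from zero on $K$, we get $\limsup D(g_\omega)\le|\nu|(K^\circ)$. Adding a vanishing linear function of $\lambda$ places $g_\omega$ in $\mathcal G$ without changing $D(g_\omega)$. Hence $R(\gamma)\le R_*$.

Consider (b) and (c). The permitted $\psi$, together with those having $m=0$, form a linear space. The Riesz theorem gives $g$ with $S(g)=R_*$ and $E(g\psi)=m'w$ on that space. In particular, $E(g\lambda)=w$.

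In (b), (C.1) gives $\partial_vg=0$. As $K^\circ$ is convex, $g$ is a function of $\lambda$ alone, so $R_*\ge V_1$.

In (c), the sum of the last two terms of (C.1) vanishes whenever $(a,k)$ satisfies the $r$ linear constraints. It therefore equals $\beta'E[\lambda v^{-1/2}(a+\mathrm{tr}\,k)]$ for some $\beta\in\mathbb R^r$ and all $(a,k)$. This means

$$\partial_vg=\beta'\lambda/v^2,\qquad\nabla_\lambda^2g=2(\beta'\lambda/v^2)I_r.$$

The first equation gives $\partial_v\nabla_\lambda^2g=0$, and the second gives $\partial_v\nabla_\lambda^2g=-4(\beta'\lambda/v^3)I_r$. Hence $\beta=0$. So $g$ is an affine function of $\lambda$, and $R_*\ge V_2$. □

**Lemma C.2** *The inequalities (3) hold for $0<\gamma<\infty$.*

**Proof of Lemma C.2:** Every $g\in\mathcal G$ satisfies $S(g)=V_0+S(g-g_0)$. Choose $a$ with $|a|\le1$ and $c_1:=E(v^{3/2}a\,\partial_vg_0)>0$. Applying (C.1) with $m=0$ and $k=0$ gives

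$$D(g)\ge E(g\psi)\ge c_1-C\,S(g-g_0)^{1/2}.$$

So $S(g-g_0)$ and $D(g)$ cannot both be small, and $R(\gamma)>V_0$.

For the upper bound, use $pg_0+(1-p)g_1$, where $g_1\in\mathcal G$ depends only on $\lambda$ and $S(g_1)$ is arbitrarily close to $V_1$. This gives

$$R(\gamma)\le V_0+\min_{0\le p\le1}\big\{(1-p)^2(V_1-V_0)+p^2\gamma D_0^2\big\}.$$

The minimum is attained only at an interior point, so it is smaller than both endpoint values. □

**Proof of the lower bounds in Theorems 1 and 2:** Apply case (i) of Proposition B.1 with $m$ proportional to $Q_0^{-1}w$, and let $\rho\to\infty$. This gives $\liminf\mathcal R^E\ge V_0$, which settles Theorem 2(a) and the case $\kappa=0$ of Theorem 1(a).

For $0<\kappa<\infty$, apply case (ii) and let $\rho^{-2}$ decrease to $\|a\|_\infty^2/(\kappa\varsigma^2)$. Lemma C.1(a) gives $\liminf\mathcal R\ge R(\kappa\varsigma^2)$.

If $N/T^2\to\infty$, case (ii) permits all $a$ and $\rho$. Lemma C.1(b) gives

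$$\liminf\mathcal R\ge V_1,\tag{C.2}$$

whatever the behavior of $N/T^3$.

If $N/T^3\to\infty$, case (iii) and Lemma C.1(c) give $\liminf\mathcal R\ge\liminf\mathcal R^E\ge V_2$. Together with Appendix A, this proves both theorems. □

**Proof of Corollary 1:** If $N/T^2\to0$, apply Theorem 1(a). Otherwise, $N/T^2\to\kappa\in(0,\infty]$ along a subsequence. On it, $\liminf\mathcal R>V_0$, by Theorem 1(a) and (3) if $\kappa$ is finite, and by (C.2) if it is infinite. When $E(v|\lambda)$ is constant, $V_1=V_{pc}$, and the last claim follows from (C.2) and Theorem 3. □
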